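# Phase-Lock and the Worst-Case Cost of Blind Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crawler that polls a remote object often learns only whether the object has changed. Li, Cline, and Loguinov showed that the age distribution of a renewal update process can be estimated from such data when a non-lattice condition excludes phase-lock, and they left the convergence speed open. We measure error against the time average available to an observer who sees every update in $[0,T]$. For each age $x\in[\Delta,T/6]$, we construct a source on which every estimator has mean squared error at least $\Delta^2/(576xT)$. This holds for every source-independent schedule of rate $1/\Delta$, even with timestamps. At multiples of $\Delta$, periodic polling matches the bound up to an absolute constant for every update distribution and initial phase. The non-lattice condition is therefore unnecessary there, while between these multiples it permits arbitrarily slow convergence of the empirical age distribution. We also obtain a distribution-free $1/T$ bound for stationary renewal schedules whose delays have finite variance.

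## I. INTRODUCTION

Search engines and caches learn how a source behaves by downloading it repeatedly. Li, Cline, and Loguinov [1] model updates and downloads as independent renewal processes with intervals $U$ and $S$, and estimate the distribution $G_U$ of the time since the last update. Their method $M_2$ uses last-modification timestamps. Methods $M_4$ and $M_5$ use change indicators at constant spacing, and $M_6$ uses change indicators at random spacing.

Their analysis assumes that $U$ or $S$ is non-lattice [1, Assumption 1]. The concern is *phase-lock*, in which downloads keep landing at the same positions within update cycles. One of their reasons for abandoning constant spacing is that lattice updates could make it arbitrarily inaccurate [1, Sec. VI].

This suggests that no useful error bound can hold for all sources. A source may be very close to lattice, and its phase then mixes as slowly as one likes. We show that this reasoning is correct for $M_2$ and fails for $M_4$. Although the phase may never mix, its effect on change indicators cancels.

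### A. Contributions

Our benchmark is the fraction $G^*(x,T)$ of the window $[0,T]$ during which the age is below $x$. The *cost* of an estimator is its mean squared distance from $G^*$.

Our first contribution is a pair of negative results. For $\Delta\le x\le T/6$, no source-independent schedule of rate $1/\Delta$ has worst-case cost below $\Delta^2/(576xT)$ (Theorem 2). Moreover, under constant spacing $\Delta$, method $M_2$ can converge arbitrarily slowly on a non-lattice source at any $x$ that is not a multiple of $\Delta$ (Theorem 3).

Our second contribution shows that the lower bound is attained. At multiples $x\le T$ of $\Delta$, the cost of $M_4$ is $O(\Delta^2/(xT))$ for every renewal source, including lattice and infinite-mean ones (Theorem 4). Its largest error over all multiples has Gaussian tails (Theorem 5). For finite-mean updates with a uniform initial phase, we find the sharp constant in the asymptotic cost (Theorem 6).

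Finally, we treat stationary renewal schedules with $E[S^2]<\infty$. The detection frequency and each fixed bin of $M_6$ are then within mean squared error $O(1/T)$ of the corresponding averages of $G^*$, uniformly over renewal sources (Theorem 7 and Corollary 1).

## II. RELATED WORK

Estimation of Poisson update rates is studied in [2], [3]. For general renewal updates, [1] proves consistency under the non-lattice condition and observes $1/\sqrt T$ error decay in simulations. A statistic equivalent to $M_4$ appears in reliability theory [4], where its unbiasedness in equilibrium is noted. Unbiasedness does not exclude phase-lock on a single sample path. In active probing, phase-lock is avoided by using mixing schedules [5], and periodic probes are known to minimize variance when the probed process has a convex autocovariance [6]. We need neither condition.

Uniform renewal theorems such as [7] restrict the family of distributions, and equidistribution rates for random walks on the circle depend on Diophantine properties [8]. The closest precedent for our upper bounds is Neyman's theorem on sampling without replacement [9]. It shows, without a lattice condition, that the interval covering a distant point is approximately length-biased. That result is qualitative and concerns one inspection point, whereas we bound the error accumulated along a path.

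We borrow three techniques. Exchangeability gives moment-free $n^{-1/2}$ bounds on level crossings in [10]. Splitting a sum into forward and backward martingales goes back to Lyons and Zheng [11]. Passing from conditional first moments to Gaussian tails is a John–Nirenberg argument, as in [12].

## III. OVERVIEW

### A. Notation and Assumptions

Updates occur at times $u_1>0$ and $u_{i+1}=u_i+U_i$. The $U_i$ are i.i.d., strictly positive, and independent of $u_1$. Their CDF is $F_U$, with tail $\bar F_U$ and rate $\mu=1/E[U]$. A *source* is any choice of $F_U$ and of the law of $u_1$. The age $A_U(t)$ is the time since the last update at or before $t$, with $A_U(t)=\infty$ for $t<u_1$. When $\mu>0$, the age distribution is $G_U(x)=\mu E[\min(U,x)]$.

Download times $s_j$ are independent of the source, and $N_S(T)$ of them lie in $(0,T]$. The indicator $Q_{ij}$ equals one if $(s_i,s_j]$ contains an update. A variable is *lattice* if its values are integer multiples of one constant. Symbols $C,c$ denote positive absolute constants, and $\mathrm i=\sqrt{-1}$.

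Let $N=\#\{i:u_i\le T\}$ and $H(t)=\sum_{k\ge0}P(U_1+\dots+U_k\le t)$, so that $E[N]\le H(T)$. Wald's identity, applied to $\min(U_i,T)$, gives

$$H(T)\,E[\min(U,T)]\le 2T. \tag{1}$$

The event $\{i\le N\}$ is decided before $U_i$ is drawn. Hence, if the pairs $(U_i,b_i)$ are i.i.d. with $E[b]=0$, and $|f|\le1$, orthogonality gives

$$E\Big|\sum_{i\le N}f(u_i)b_i\Big|^2\le H(T)\,E|b|^2. \tag{2}$$

We also use Lorden's inequality [13]. The mean overshoot of $U_1+U_2+\cdots$ over any level $t\ge0$ is at most $\mu E[U^2]$. Equivalently,

$$H(t)\le\mu t+\mu^2E[U^2]. \tag{3}$$

### B. Caveats

An estimate can be inaccurate because the window is unrepresentative or because the window is sampled blindly. To separate the two effects, define

$$G^*(x,T):=\frac1T\int_0^T\mathbf 1_{A_U(t)<x}\,dt. \tag{4}$$

If $\mu>0$, the renewal-reward theorem gives $G^*(x,T)\to G_U(x)$ almost surely, for lattice and non-lattice $U$ alike. The speed depends on the tail of $U$.

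**Theorem 1:** If $\bar a:=\mu E[U^2]/2$ is finite, then

$$E|G^*(x,T)-G_U(x)|\le\sqrt{2\bar a/T}+(4\bar a+E[u_1])/T.$$

*Proof:* The integral of $\mathbf 1_{A_U(t)<x}-G_U(x)$ over $[u_i,u_{i+1})$ has mean zero and modulus at most $U_i$. By (2) and (3), the sum of these integrals over $i\le N$ has second moment at most $2\bar aT+4\bar a^2$. The initial interval contributes at most $u_1$, and removing the overshoot past $T$ contributes at most $2\bar a$ in expectation. ■

Our results concern $G_U$. They do not assert that $F_U$ can be recovered, which the example in [1, Sec. III-C] shows to be impossible in general.

### C. Roadmap

Section IV gives negative results that hold even when timestamps are available. Section V proves the matching upper bound using only change indicators. Section VI treats random download intervals.

## IV. AGE SAMPLING

In this section each download reveals $A_U(s_j)$. These ages determine all $Q_{ij}$, so a lower bound here also applies to comparison sampling.

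### A. Lower Bound

The construction hides an update just before another update overwrites it.

**Theorem 2:** Let $\Delta\le x\le T/6$. There is a source with bounded, non-lattice $U$ such that, for every source-independent schedule with $E[N_S(T)]\le T/\Delta$ and every estimator $\tilde G$ based on the downloads in $[0,T]$,

$$E\big[(\tilde G-G^*(x,T))^2\big]\ge\frac{\Delta^2}{576\,xT}. \tag{5}$$

This holds even if the estimator knows $F_U$.

*Proof:* Choose $\eta\in(\Delta/3,\Delta/2)$ with $\eta/x$ irrational. Let $U$ be uniform on $\{\eta,x,x+\eta\}$, so that $\mu=3/(2(x+\eta))$. Draw $u_1$ from $G_U$, so that updates have constant intensity $\mu$.

In the sequence $U_1,U_2,\dots$, merge every adjacent pair $(x,\eta)$ into one interval of length $x+\eta$. Such pairs cannot overlap. Call each interval of length $x+\eta$ in the resulting sequence a *slot*, and call it *split* if it came from a pair.

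Every choice of split slots produces the same merged sequence. In the probability of an initial segment ending with a slot, each unsplit slot contributes a factor $1/3$ and each split slot a factor $1/9$. Given the merged sequence, slots are therefore split independently with probability $1/4$.

A slot ending at $t\le T$ is *hidden* if no download falls in $[t-\eta,t)$. Splitting a hidden slot changes no observed age, but it increases $TG^*(x,T)$ by $\eta$. Now reveal $u_1$, the schedule, the merged sequence, and the status of all slots that are not hidden. This determines the observations. If $K$ slots are hidden, the conditional variance of $TG^*(x,T)$ is $3\eta^2K/16$.

Right endpoints of unsplit slots have intensity $\mu/3\ge1/(3x)$ on $(x+\eta,T]$. Each download disqualifies a set of endpoints of length at most $\eta$. Thus

$$E[K]\ge\frac{T-(x+\eta)-\eta T/\Delta}{3x}\ge\frac{T}{12x}.$$

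Since $\eta\ge\Delta/3$, the mean squared error is at least $3\eta^2E[K]/(16T^2)\ge\Delta^2/(576xT)$. ■

### B. Method $M_2$

Method $M_2$ reports the fraction $G_2(x,T)$ of downloads with $A_U(s_j)\le x$. The non-lattice condition makes it consistent [1], but supplies no rate. As in [8], the obstruction is approximation by rationals.

**Theorem 3:** Let $s_j=j\Delta$, let $u_1$ be uniform on $(0,\Delta]$, and suppose $x>0$ is not a multiple of $\Delta$. For every sequence $\epsilon_n\to0$, there is a non-lattice two-point distribution $F_U$ such that

$$E|G_2(x,n\Delta)-G_U(x)|>\epsilon_n\quad\text{for infinitely many }n.$$

*Proof:* Set $\Delta=1$ and fix an integer $m>x$. Let $U$ equal $m$ or $m+\alpha$ with equal probability, where $\alpha\in(0,1)$. Then $G_U(x)=\mu x$, and $M_2$ counts the integers in the disjoint intervals $[u_i,u_i+x]$.

Write $f_n(\alpha)$ for the expected error. At each fixed $\alpha$, almost surely no endpoint of these intervals is an integer. Bounded convergence therefore shows that $f_n$ is continuous.

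Suppose $\alpha=r/q$, where $q$ is prime and $qx\notin\mathbb Z$. Such $\alpha$ are dense, since at most one prime has $qx\in\mathbb Z$. Given $u_1$, the phases $u_i\bmod1$ form an irreducible walk on $q$ equally spaced points, with uniform stationary law. The average count per interval thus converges to a multiple of $1/q$, and

$$\liminf_n f_n(\alpha)\ge\mu\,\mathrm{dist}(x,\mathbb Z/q)>0.$$

Consequently, each set $\bigcup_{n\ge l}\{\alpha:f_n(\alpha)>\epsilon_n\}$ is open and dense. By Baire's theorem, their intersection contains an irrational $\alpha$, for which $U$ is non-lattice. ■

## V. COMPARISON SAMPLING: CONSTANT INTERVALS

Let $s_j=j\Delta$, $T=n\Delta$, and $x_k=k\Delta$. Method $M_4$ maintains a counter, which we initialize to $\infty$. The counter is reset to $\Delta$ when a change is detected and otherwise grows by $\Delta$. The empirical CDF of its values is

$$G_4(x_k,T)=\frac1n\sum_{j=1}^n\mathbf 1_{A_U(s_j)<x_k}. \tag{6}$$

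### A. Basics

All our upper bounds rest on one inequality. It requires no smoothness of $\sigma$ and no mixing of the update times.

**Lemma 1:** Let $(U_i,a_i)$ be i.i.d. pairs with complex $a_i$, independent of $u_1\ge0$. Let $\sigma$ be measurable, with $|\sigma|\le1$ and $\sigma(t)=0$ for $t>T$. Define

$$L:=\sum_{i\ge1}a_i\big(\sigma(u_{i+1})-\sigma(u_i)\big).$$

Then, with $H=H(T)$,

$$E|L|^2\le CH\,E|a|^2,\qquad E|L|^4\le C\big[(H\,E|a|^2)^2+H\,E|a|^4\big]. \tag{7}$$

*Proof:* A constant mark telescopes and contributes at most $|E[a]|$. Since $H\ge1$, we may assume $E[a]=0$. Put

$$\rho_2(m)=\sqrt m\,\|a\|_2,\qquad \rho_4(m)=\sqrt m\,\|a\|_2+m^{1/4}\|a\|_4.$$

We first show that the sum $L_m$ of the first $m$ terms satisfies

$$\|L_m\|_p\le C\rho_p(m),\qquad p\in\{2,4\}, \tag{8}$$

for every $u_1$ and every $|\sigma|\le1$. With $\bar a_i=(a_1+\dots+a_i)/i$,

$$L_m=\sum_{i\le m}(a_i-\bar a_i)\sigma(u_{i+1})+\sum_{i\le m}\bar a_i\,\sigma(u_{i+1})-\sum_{i\le m}a_i\,\sigma(u_i).$$

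The third sum is a martingale. The first is a martingale in reverse order. To see this, let $\mathcal G_i$ be generated by $u_1$, the unordered collection of the first $i$ pairs, and all later pairs. These $\sigma$-fields decrease in $i$. Both $u_{i+1}$ and $\bar a_i$ are $\mathcal G_i$-measurable, and exchangeability gives $E[a_i\mid\mathcal G_i]=\bar a_i$. The $i$-th term is $\mathcal G_{i-1}$-measurable for $i\ge2$, and the first term vanishes.

Burkholder's inequality [14] bounds the $L^p$ norm of a martingale by a constant times that of the root sum of its squared increments. Therefore

$$\|L_m\|_p\le C\Big\|\Big(\sum_{i\le m}|a_i|^2\Big)^{1/2}\Big\|_p+C\sum_{i\le m}\|\bar a_i\|_p.$$

Expanding moments shows that the first norm is at most $\rho_p(m)$ and that $\|\bar a_i\|_p\le C\rho_p(i)/i$. Summing over $i$ proves (8).

Now split the indices into blocks of size $m=\lceil2H\rceil$. By Markov's inequality, $P(U_1+\dots+U_m\le T)\le1/2$. Block $b=0,1,\dots$ contributes nothing unless $u_{bm+1}\le T$. This event depends only on $u_1$ and earlier blocks, and has probability at most $2^{-b}$. Applying (8) conditionally gives $\|L\|_p\le C\rho_p(m)\sum_b2^{-b/p}$, which proves (7). ■

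### B. Modeling $M_4$

**Theorem 4:** For every source and $1\le k\le n$,

$$E\big[(G_4(x_k,T)-G^*(x_k,T))^2\big]\le\frac{C\Delta^2}{x_kT}. \tag{9}$$

*Proof:* Set $\Delta=1$. For integers $l\le m$, define

$$X_{l,m}(k):=\sum_{j=l+1}^m\mathbf 1_{A_U(j)\ge k}-\int_l^m\mathbf 1_{A_U(t)\ge k}\,dt,$$

so that $X_{0,n}(k)=n(G^*-G_4)$. Let $\psi(t)=\lceil t\rceil-t-1/2$. The number of integers in $[\alpha,\beta)$, minus its length, is $\psi(\beta)-\psi(\alpha)$.

Within cycle $i$, the age is at least $k$ on $[u_i+k,u_{i+1})$, which is nonempty exactly when $U_i>k$. Because $k$ is an integer, $\psi(u_i+k)=\psi(u_i)$. This is the step that fails off the grid. Each of the two incomplete cycles contributes at most one. With $\sigma(t)=\psi(t)\mathbf 1_{t\le n}$, we obtain, for all $k\ge1$,

$$\Big|X_{0,n}(k)-\sum_{i\ge1}\mathbf 1_{U_i>k}\big(\sigma(u_{i+1})-\sigma(u_i)\big)\Big|\le3. \tag{10}$$

For $k\le n$, (1) gives $H(n)\bar F_U(k)\le2n/k$. Lemma 1 now yields $E[X_{0,n}(k)^2]\le Cn/k$. ■

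Theorems 2 and 4 determine the minimax cost at grid points $x\le T/6$: it is $\Theta(\Delta^2/(xT))$. Neither timestamps nor a different source-independent schedule of the same rate can improve the worst case by more than a constant factor.

The error can also be controlled at all grid points at once.

**Theorem 5:** For every source, $n\ge1$, and $\epsilon>0$,

$$P\Big(\sup_{k\ge1}|G_4(x_k,T)-G^*(x_k,T)|>\epsilon\Big)\le3e^{-cn\epsilon^2}. \tag{11}$$

*Proof:* Set $\Delta=1$ and write $\|X\|=\sup_k|X(k)|$. We first bound the mean.

Generate $U_i=F_U^{-1}(1-V_i)$ from uniform variables $V_i$, so that $U_i>k$ exactly when $V_i<\bar F_U(k)$. Let $L(I)$ be the sum in (10) with marks $\mathbf 1_{V_i\in I}$. Put $R=\lceil\log_2\sqrt n\rceil$. At level $r\le R$, divide $[0,\bar F_U(1))$ into $2^r$ equal intervals.

By (1), each level-$r$ interval has $H(n)|I|\le2n2^{-r}$, and $2n2^{-r}\ge1$. Lemma 1 gives $E|L(I)|^4\le Cn^24^{-r}$, and so

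$$E\max_{I\text{ at level }r}|L(I)|\le C\sqrt n\,2^{-r/4}.$$

Each set $[0,\bar F_U(k))$ is a disjoint union of at most one interval per level and part of one level-$R$ interval $I$. That part contributes at most $N_I=\#\{i\le N:V_i\in I\}$. By (2), $E(N_I-|I|N)^2\le H(n)|I|$, whence

$$E\max_IN_I\le2n2^{-R}+\sqrt{2n}\le4\sqrt n.$$

Summing over levels gives $E\|X_{0,n}\|\le C_1\sqrt n$ for an absolute $C_1\ge1$.

Let $\mathcal F_l$ record the updates up to and including the first one after time $l$. The initial age affects only the first incomplete cycle in (10). The same argument therefore gives

$$E\big[\|X_{l,m}\|\mid\mathcal F_l\big]\le C_1\sqrt{m-l}. \tag{12}$$

Consider a block $(l,m]$ of length at most $d$, and put $\beta=C_1\sqrt d$. Suppose $\|X_{l,j}\|$ first exceeds $6\beta$ at some $j\le m$. By (12) and Markov's inequality, $\|X_{j,m}\|\le2\beta$ with conditional probability at least $1/2$, in which case $\|X_{l,m}\|>4\beta$. The last event has probability at most $1/4$ given $\mathcal F_l$. An exceedance thus occurs with probability at most $1/2$.

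Single steps have norm at most $1\le\beta$. Restarting at each exceedance gives $P(\|X_{l,m}\|>7\beta r\mid\mathcal F_l)\le2^{-r}$ for integers $r\ge0$. Hence

$$E\big[e^{\|X_{l,m}\|/(14\beta)}\mid\mathcal F_l\big]\le\sum_{r\ge0}2^{-r}e^{(r+1)/2}<10.$$

Finally, split $(0,n]$ into $b\le n$ blocks of length at most $d=2n/b$. Successive conditioning gives

$$P(\|X_{0,n}\|>\epsilon n)\le10^b\exp\big(-\epsilon\sqrt{nb}/(20C_1)\big).$$

We may assume $\epsilon\le1$. Choose $b=\lfloor n\epsilon^2/(80C_1)^2\rfloor$. If $b\ge1$, the bound is at most $(10e^{-4})^b\le e^{-b}$, which implies (11). If $b=0$, then (11) is trivial. ■

### C. Worst-Case Resonance

Near-lattice updates do affect the constant. We next determine by how much.

**Theorem 6:** Suppose $\mu>0$ and $u_1$ is uniform on $(0,\Delta]$. Fix $x=k\Delta$ and let $\mathcal E(T)=T\,E[(G_4(x,T)-G^*(x,T))^2]$. Then

$$\limsup_{T\to\infty}\mathcal E(T)\le\frac{\Delta^2}{3}\,\mu F_U(x)\bar F_U(x)\le\frac{\Delta^2}{3x}. \tag{13}$$

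For every $k\ge1$ and $\delta\in(0,1)$, some non-lattice two-point distribution satisfies

$$\liminf_{T\to\infty}\mathcal E(T)\ge(1-\delta)\frac{\Delta^2}{3}\,\mu F_U(x)\bar F_U(x)\ge\frac{(1-\delta)^2\Delta^2}{3(x+\Delta)}. \tag{14}$$

*Proof:* Set $\Delta=1$, $a_i=\mathbf 1_{U_i>k}-\bar F_U(k)$, and $v=E[a^2]=F_U(k)\bar F_U(k)$. Let

$$L_m=\sum_{i\le m}a_i\big(\psi(u_{i+1})-\psi(u_i)\big).$$

We first check that $\|X_{0,n}(k)-L_m\|_2=o(\sqrt n)$ for $m=\lfloor\mu n\rfloor$. Take $m'=\lfloor(1-\epsilon)\mu n\rfloor$, so that $u_{m'+1}/n\to1-\epsilon$ almost surely. On $\{u_{m'+1}\le n\}$, the difference $X_{0,n}(k)-L_{m'}$ is, up to $O(1)$, a sum as in Lemma 1 over the remaining window. Since $H(t)=O(1+t)$, this event contributes $O(\epsilon n)+o(n)$ to the second moment. Its complement has vanishing probability and contributes $o(n)$, by the fourth-moment bounds in (7) and (8). Also, $E|L_m-L_{m'}|^2=O(\epsilon n+1)$ by (8). Letting $\epsilon\to0$ proves the claim.

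For each $i$, the phase $u_i\bmod1$ is uniform and independent of the sequence of update intervals, and $\int_0^1\psi^2=1/12$. The sum $\sum a_i\psi(u_i)$ is a martingale with second moment $mv/12$. So is $\sum a_i\psi(u_{i+1})$, read backward from $u_{m+1}\bmod1$. Thus $E[L_m^2]\le mv/3$. Together with $\mu x\bar F_U(x)\le1$, this proves (13).

For (14), fix a rational $\gamma\in(0,\delta)$ and an irrational $\eta\in(0,1)$. Let

$$U=\begin{cases}k+1-\eta(1-\gamma)&\text{with probability }\gamma,\\ \eta\gamma&\text{otherwise.}\end{cases}$$

This distribution is non-lattice, $\mu v=(1-\gamma)/(k+1)$, and $U\equiv-\eta a\pmod1$. The Fourier coefficients of $\psi$ have modulus $1/(2\pi|j|)$. With $\omega=2\pi j\eta$ and $e_j(U)=e^{2\pi\mathrm ijU}-1=e^{-\mathrm i\omega a}-1$, Parseval's identity in $u_1$ gives

$$E[L_m^2]=\sum_{j\ne0}\frac1{4\pi^2j^2}\,E\Big|\sum_{i\le m}e^{2\pi\mathrm iju_i}a_i\,e_j(U_i)\Big|^2.$$

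Irrationality ensures $E[e_j]\ne0$, so we may put $z_j=E[ae_j]/E[e_j]$. Replacing $a_i$ by $a_i-z_j$ changes the inner sum by a telescoping term of size at most $2|z_j|$. It leaves a martingale with second moment $mv_j$, where $v_j=E|(a-z_j)e_j|^2$. By Fatou's lemma,

$$\liminf_m E[L_m^2]/m\ge\sum_{j\ne0}v_j/(4\pi^2j^2).$$

As $\eta\to0$, we have $E[ae_j]\sim-\mathrm i\omega v$ and $E[e_j]\sim-\omega^2v/2$. Therefore $(a-z_j)e_j\to-2a$ and $v_j\to4v$. Since $\sum_{j\ne0}1/(4\pi^2j^2)=1/12$, the series exceeds $(1-\delta)v/3$ for small $\eta$. ■

### D. Discussion

Theorem 5 and the Borel–Cantelli lemma show that $G_4(x_k,T)\to G_U(x_k)$ almost surely whenever $\mu>0$. This removes the non-lattice condition from [1, Theorem 8]. Method $M_5$ counts the same samples one completed run at a time, so it differs from $M_4$ by at most $x_k/T$ and is also consistent. Theorems 1 and 4 together prove the pointwise $1/\sqrt T$ rate when $E[U^2]$ and $E[u_1]$ are finite.

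Independence of the update intervals cannot be weakened to 1-dependence. Take $\Delta=1$ and $u_i=i-1+\zeta_i$, with $\zeta_i$ independent and uniform on $(0,1/2)$. The $U_i$ are stationary and have a density. Every download detects a change, so $G_4(1,T)=1$. However, $G^*(1,T)\to E[\min(U,1)]=11/12$.

## VI. COMPARISON SAMPLING: RANDOM INTERVALS

Now let $(s_j)$ be a two-sided stationary renewal process with $S>0$ and $E[S^2]<\infty$. The distribution of $S$ may be lattice. Write

$$\lambda=1/E[S],\qquad\kappa=\lambda^2E[S^2],\qquad\phi(\xi)=E[e^{\mathrm i\xi S}],$$

and let $Y_k$ be a sum of $k$ independent copies of $S$. The source remains arbitrary.

### A. Basics

A stationary point process with locally finite second moments has a Bartlett spectrum [15, Sec. 8.2]. This is a positive measure $\Gamma$ such that

$$\mathrm{Var}\sum_jy(s_j)=\int|\hat y(\xi)|^2\,\Gamma(d\xi),\qquad\hat y(\xi)=\int e^{\mathrm i\xi t}y(t)\,dt, \tag{15}$$

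for smooth compactly supported $y$. By mollification, (15) holds for all bounded measurable $y$ with compact support. We need two consequences of the renewal structure.

**Lemma 2:** For all $\ell>0$,

$$\int\min(\ell^2,\xi^{-2})\,\Gamma(d\xi)\le C\lambda\kappa\ell, \tag{16}$$

and, as measures,

$$(1-\mathrm{Re}\,\phi(\xi))\,\Gamma(d\xi)\le(\lambda/\pi)\,d\xi. \tag{17}$$

*Proof:* Let $H_S$ be the analogue of $H$ for $S$. By (3),

$$\mathrm{Var}\,N_S(t)=\lambda t+2\lambda\int_0^t(H_S(v)-1-\lambda v)\,dv\le2\lambda\kappa t.$$

By (15), this variance equals $\int2(1-\cos\xi t)\xi^{-2}\,\Gamma(d\xi)$. Averaging over $t\in[0,\ell]$ proves (16), because

$$\min(\ell^2,\xi^{-2})\le\frac C\ell\int_0^\ell\frac{2(1-\cos\xi t)}{\xi^2}\,dt. \tag{18}$$

The reduced second-moment measure of the schedule is $\lambda$ times the sum of $\delta_0$ and the laws of $\pm Y_k$, $k\ge1$. Weight the $k$-th terms by $r^k$ and let $r\uparrow1$. These measures converge as tempered distributions, so their positive Fourier transforms converge vaguely. Thus $\Gamma+\lambda^2\delta_0$ is the vague limit of measures with densities

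$$\frac\lambda{2\pi}\,\mathrm{Re}\,\frac{1+r\phi}{1-r\phi}\le\frac{\lambda}{\pi(1-r\,\mathrm{Re}\,\phi)}.$$

Multiply by the continuous function $1-\mathrm{Re}\,\phi$ and use $1-r\,\mathrm{Re}\,\phi\ge r(1-\mathrm{Re}\,\phi)$ to obtain (17). ■

The next lemma shows that resonance of the source at frequency $\xi$ enters only with the factor $e^{\mathrm i\xi x}-1$. After averaging over $x=Y_k$, that factor is small wherever the schedule resonates.

**Lemma 3:** Fix $x>0$. Let $y_x(t)=\mathbf 1_{0<t\le T}\mathbf 1_{A_U(t)<x}$ and $D(\xi)=\sum_{i\le N}e^{\mathrm i\xi u_i}$. For $\xi\neq0$ and $\ell=1/|\xi|$,

$$E|\hat y_x(\xi)|^2\le C\Big[\ell^2+H(T)E[\min(U^2,\ell^2)]+\ell^2\bar F_U(\ell)^2\,|e^{\mathrm i\xi x}-1|^2\,E|D(\xi)|^2\Big]. \tag{19}$$

*Proof:* Put $e(u)=e^{\mathrm i\xi u}-1$ and $g(u)=e(\min(u,x))$. Integrating cycle by cycle shows that $\mathrm i\xi\hat y_x(\xi)$ is within $2$ of $\sum_{i\le N}e^{\mathrm i\xi u_i}g(U_i)$. Define

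$$z=\frac{E[\min(U,x)\mathbf 1_{U\le\ell}]}{E[U\mathbf 1_{U\le\ell}]}\in[0,1],\qquad b_0(u)=\mathrm i\xi\,(\min(u,x)-zu)\,\mathbf 1_{u\le\ell},$$

with $z=0$ if the denominator vanishes. Then $E[b_0(U)]=0$ and $|b_0(u)|\le|\xi|u\,\mathbf 1_{u\le\ell}$.

For $0<u\le\ell$, Taylor's formula gives $|g-ze-b_0|\le\xi^2u^2$, while $|e|\ge|\xi|u/2$. On this range set $a=(g-ze-b_0)/e$, so that $|a|\le2|\xi|u$. For $u>\ell$, set $a=\mathbf 1_{u\le x}-z$. In both cases,

$$g(u)=(z+a(u))\,e(u)+b_0(u)+e(x)\mathbf 1_{u>\max(x,\ell)}.$$

Write the last two terms as $b(u)+\gamma$, where $\gamma=e(x)\bar F_U(\max(x,\ell))$ is their mean. Then $E[b(U)]=0$ and

$$E|a(U)|^2+E|b(U)|^2\le C\,E[\min(\xi^2U^2,1)].$$

Now sum against $e^{\mathrm i\xi u_i}$ over $i\le N$. The $z$ term telescopes. The $a$ term is within $2$ of the sum in Lemma 1 with $\sigma(t)=e^{\mathrm i\xi t}\mathbf 1_{t\le T}$. The $b$ term is bounded by (2), and the remaining term is $\gamma D(\xi)$. Dividing the second moments by $\xi^2$ gives (19). ■

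### B. Weighted Comparisons

For a real weight function $w$ and a lag $k\ge1$, define

$$Z_k(w):=\sum_{j:\,0<s_j\le T}w(s_j-s_{j-k})\,Q_{j-k,j}.$$

**Theorem 7:** For every source, every stationary renewal schedule with $E[S^2]<\infty$, and all $T>0$,

$$E\Big[\Big(Z_k(w)-\lambda T\,E_Y\big[w(Y_k)G^*(Y_k,T)\big]\Big)^2\Big]\le C(\kappa+k^2)\,\lambda T\,E[w(Y_k)^2], \tag{20}$$

where $E_Y$ averages only over an independent $Y_k$.

*Proof:* Normalize $E[w(Y_k)^2]=1$ and put $y=E_Y[w(Y_k)\,y_{Y_k}]$. Condition on the source and list the downloads backward from $T$ as $t_1>t_2>\cdots$. Their spacings are i.i.d. and independent of $t_1$.

Given $t_1,\dots,t_j$, the term of $Z_k(w)$ at $t_j$ has mean $y(t_j)$ and second moment at most $\mathbf 1_{t_j>0}$. This term is determined by $t_1,\dots,t_{j+k}$. Centered terms at least $k$ positions apart are therefore orthogonal, and

$$E\Big[\Big(Z_k(w)-\sum_jy(s_j)\Big)^2\Big]\le2k\lambda T. \tag{21}$$

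Given the source, $\sum_jy(s_j)$ has mean $\lambda\int y$, which is the centering in (20). By (15), it remains to bound $\int E|\hat y|^2\,d\Gamma$. Cauchy–Schwarz gives $|\hat y|^2\le E_Y|\hat y_{Y_k}|^2$. We use $|\hat y|\le T$ for $|\xi|\le1/T$, and (19) elsewhere.

By (16), the low frequencies and the first term of (19) contribute at most $C\lambda\kappa T$. Since $\ell<T$, we may replace $U$ by $\min(U,T)$ in the second term. By (16) and (1), it contributes at most

$$C\lambda\kappa\,H(T)\,E[\min(U,T)]\le C\lambda\kappa T.$$

For the third term, $E|e^{\mathrm i\xi Y_k}-1|^2\le2k^2(1-\mathrm{Re}\,\phi)$. By (17), its contribution is at most $C\lambda k^2J$, where

$$J=\int_{|\xi|>1/T}\xi^{-2}\,\bar F_U(1/|\xi|)^2\,E|D(\xi)|^2\,d\xi.$$

We finish by proving $J\le CT$. Let $U',U''$ be copies of $\min(U,T)$, independent of each other and of everything else, and let $\Theta=\min(U',U'')$. For $\ell<T$, we have $\bar F_U(\ell)^2=P(\Theta>\ell)$. Hence

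$$J\le E\int\min(\Theta^2,\xi^{-2})\,|D(\xi)|^2\,d\xi.$$

Plancherel's identity gives

$$\int\frac{2(1-\cos\xi t)}{\xi^2}\,|D(\xi)|^2\,d\xi=2\pi\sum_{i,i'\le N}(t-|u_i-u_{i'}|)_+.$$

Together with (18), this yields

$$J\le C\,E\big[\Theta\cdot\#\{(i,i'):i\le i'\le N,\ u_{i'}-u_i<\Theta\}\big].$$

Let $h(v)=P(U\ge v)$. Starting from any update, the expected number of steps through the first interval of length at least $v$ is $1/h(v)$. Given $\Theta$, the expected number of pairs is thus at most $H(T)/h(\Theta)$. By symmetry,

$$E\Big[\frac{\Theta}{h(\Theta)}\Big]\le2E\Big[\frac{U'}{h(U')}\mathbf 1_{U''\ge U'}\Big]=2E[\min(U,T)].$$

Inequality (1) now gives $J\le CT$. ■

### C. Method $M_6$

Let $p(T)=Z_1(1)/N_S(T)$ be the fraction of downloads that detect a change. For a bounded bin $B\subset(0,\infty)$, method $M_6$ reports the fraction $G_6(B,T)$ of pairs with $s_j-s_i\in B$ that have $Q_{ij}=1$. We count a pair when its later download lies in $(0,T]$, and we take empty ratios to be zero. Assume that $m(B):=\sum_{k\ge1}P(Y_k\in B)>0$, and define

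$$G^*_B:=\frac1{m(B)}\sum_{k\ge1}E_Y\big[\mathbf 1_{Y_k\in B}\,G^*(Y_k,T)\big].$$

**Corollary 1:** Under the assumptions of Theorem 7,

$$E\big[(p(T)-E_Y[G^*(Y_1,T)])^2\big]\le\frac{C\kappa}{\lambda T}, \tag{22}$$

$$\|G_6(B,T)-G^*_B\|_2\le\frac{C}{m(B)\sqrt{\lambda T}}\sum_{k\ge1}\sqrt{(\kappa+k^2)P(Y_k\in B)}. \tag{23}$$

The series converges and does not depend on the source.

*Proof:* Write $G_6=Z/W$, where $Z=\sum_kZ_k(\mathbf 1_B)$ and $W$ is the same sum with every $Q_{ij}$ replaced by one. The lag-$k$ part of $W$ satisfies (20) with $G^*$ replaced by one. This follows from the argument for (21) and the bound $\mathrm{Var}\,N_S(T)\le2\lambda\kappa T$. Since $0\le G_6\le1$,

$$\lambda Tm(B)\,|G_6-G^*_B|\le|Z-\lambda Tm(B)G^*_B|+|W-\lambda Tm(B)|.$$

Minkowski's inequality over $k$ gives (23). The series converges because $P(Y_k\le x)\le e^x(E[e^{-S}])^k$. The same argument with $k=1$ and $w=1$ gives (22). ■

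For $B=(x-h,x]$ with $0<h\le x$, concavity of $G^*(\cdot,T)$ gives $|G^*_B-G^*(x,T)|\le h/x$. The binning error is therefore also distribution-free.

The linear growth in $\kappa$ in (22) cannot be avoided. Let $u_1=T/2$ and let $U$ be a constant tending to zero. The benchmark tends to $1/2$, while $p(T)$ tends to the fraction of downloads in the second half of the window. By the renewal central limit theorem, the worst-case mean squared error of $p(T)$ is at least $(\kappa-1-o(1))/(4\lambda T)$ as $T\to\infty$.

## VII. CONCLUSION

For renewal sources and source-independent schedules of rate $1/\Delta$, the minimax cost of blind sampling at grid points $x\le T/6$ is $\Theta(\Delta^2/(xT))$. Periodic polling attains it from change indicators alone, with no condition on the update distribution or its phase. Off the grid, the empirical distribution of timestamped ages can converge arbitrarily slowly even for non-lattice updates. Stationary renewal schedules with finite variance retain a distribution-free $1/T$ bound for the detection frequency and for fixed bins of $M_6$.

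We have not shown that Theorem 7 holds for a schedule started at a fixed time, and our lower bound does not cover schedules that adapt to observed changes. Both questions remain open.
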